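# Qualitative Multi-Agent Planning when Agents Can Check Their Own Preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factored qualitative Dec-POMDP (QDec-POMDP), each agent is responsible for the preconditions of its own actions. We ask what a team can achieve if its members can check these preconditions, but have no other sensors and no communication. We study deterministic problems with conjunctive goals, in which agents can wait and every proposition that an operator changes occurs in its precondition. Plan existence in this class is EXPSPACE-hard. Yet every such problem without classical dead ends is solvable, using a number of classical planner calls polynomial in the numbers of agents, goals and initial states. If every operator has an inverse, the agents do not even need an initial belief. For $m$ agents, $N$ operators and a given bound $L$, one online protocol reaches the goal from every state that has a classical plan of length at most $L$. It takes $2^{O(m)}(LN)^{m+3}\log(L+1)$ steps, and we show that the exponent of $N$ cannot be lowered below $m-1$.

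## Introduction

A robot in a team usually knows little about what its teammates have seen. It can often tell, however, whether the door in front of it will open, or whether there is a box at hand to push. In this paper we ask how far such knowledge takes a team that cannot communicate.

Brafman, Shani, and Zilberstein (2013) introduced QDec-POMDPs as a goal-based counterpart of Dec-POMDPs (Bernstein et al. 2002). Their factored model attaches preconditions to individual actions, since an agent has to know that its own action is applicable. They solve deterministic problems by a compilation to classical planning that has an action for every subset of the initial belief. They leave open online planning by agents with different beliefs, and ask how their approach scales with the number of agents.

For a single agent, online planning rests on a simple principle: in a deterministic domain without dead ends, one can plan for a possible state and replan when surprised (Bonet and Geffner 2011; Brafman and Shani 2012). For a team, this principle runs into a difficulty. A plan made for one state is executed only *in part* in other states, by those agents that cannot tell the difference. The partial execution can destroy goals without surprising anyone.

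Later QDec-POMDP solvers decompose the problem into single-agent problems (Bazinin and Shani 2018; Shekhar, Brafman, and Shani 2019). Closest to our work, Shekhar, Brafman, and Shani (2021) let agents signal by changing the world. You et al. (2026) compute equilibria of deterministic Dec-POMDPs. To our knowledge, no earlier work derives decentralized solvability from the absence of classical dead ends, or gives an online protocol with such a guarantee.

We obtain both for the class described in the abstract, which we call *checkable*. It allows collaborative actions, such as pushing a heavy box. No signaling actions are assumed. The main point is that when one agent's work can interfere with another's, the team can turn the interference into information.

Several ingredients have precedents. Relating write-read dependencies to information flow is familiar from non-interference in Petri nets (Busi and Gorrieri 2009). Our online protocol adapts the recursive solution of reversible classical problems along a causal graph (Williams and Nayak 1997; Helmert 2006; Chen and Giménez 2010). One lower bound uses Lamport's (1977) method for reading a changing counter.

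We first define the model and show that it is hard in the presence of dead ends. Next, we give an offline method for problems without dead ends, and an online method for invertible problems. We end with lower bounds on the horizon and examples showing why the assumptions are needed.

## Model Definition

**Definition 1.** *A checkable QDec-POMDP is a tuple $\langle I,P,E,b_0,G\rangle$ where*

- *$I=\{1,\dots,m\}$ is a set of agents.*
- *$P$ is a set of propositions. A state is a truth assignment to $P$.*
- *$E$ is a set of $N$ operators. An operator $e$ has a nonempty team $I(e)\subseteq I$. Each member $i$ has an individual action $e_i$, whose precondition $Pre(e_i)$ is a set of literals. We write $pre(e)=\bigcup_i Pre(e_i)$, and say that $e$ reads the propositions in $pre(e)$.*
- *Each operator writes a nonempty subset of the propositions it reads. Applying $e$ in a state that satisfies $pre(e)$ flips these propositions.*
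- *$b_0$ is a set of $k\geq1$ possible initial states.*
- *$G$ is a nonempty conjunction of literals.*

*Each agent also has a no-op, and may execute $e_i$ only when $Pre(e_i)$ holds. If all members of $I(e)$ execute their parts and the other agents wait, $e$ is applied. If only some members do so and everyone else waits, nothing changes. Before each step, every agent observes which of its own actions have true preconditions.*

A *solution* with horizon $T$ is a joint policy that satisfies $G$ at time $T$ from every state in $b_0$, where each agent's action depends only on its own history. The horizon is not part of the input.

Our algorithms use only the joint actions and observations of Definition 1, so the domain may offer others. If checking preconditions takes several sensing actions without effects, the horizon grows by the corresponding factor.

In our lower bounds, all teams are singletons, simultaneous operators all take effect, and nothing else is observed. These constructions use multi-valued variables, encoded with one proposition per value. An operator that changes a value reads and writes the two propositions involved.

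A *classical plan* for a state is an applicable sequence of operators that leads from it to $G$.

**Definition 2.** *A problem has no dead ends if every state reachable from $b_0$ by operators has a classical plan. It is invertible if every operator $e$ has an inverse $e^{-1}\in E$. The inverse has the same team and writes the same propositions, and its local preconditions are those of $e$ with the literals on written propositions negated.*

Neither condition refers to what the agents know.

**Example 1.** The box pushing example of Brafman, Shani, and Zilberstein fits this model once moves are split by position. An agent knows its position and can sense the box there, so it can check its preconditions. Pushing the heavy box is an operator with a team of two. The example has no dead ends. It becomes invertible if the agents that push a box can also pull it back.

## Complexity of Checkable QDec-POMDPs

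We first show that checking preconditions does not, by itself, make planning easy.

**Theorem 1.** *Deciding whether a two-agent checkable QDec-POMDP has a solution is EXPSPACE-hard, when $b_0$ is given by a formula.*

*Proof.* Single-agent plan existence without observations is EXPSPACE-hard, even for deterministic operators with conditional effects and an initial belief given by a formula (Rintanen 2004). We reduce from this problem.

For each original operator $o$, construct a loop-free program of polynomial size. It gets stuck if $o$ is inapplicable. Otherwise it computes the successor state in scratch propositions, copies it back, and ends with program counter $pc=\mathit{done}$. One more program, $\mathit{test}$, ends with $pc=\mathit{won}$ if the original goal holds and gets stuck otherwise. All programs begin at $pc=\mathit{start}$. An instruction tests some propositions, possibly flips one of them, and advances $pc$, so it can be written using operators of agent 2.

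Agent 1 controls a variable $u$, initially $\mathit{idle}$. Every instruction of a program requires $u$ to name that program. Agent 1 can change $u$ from $\mathit{idle}$ to any $o$ or to $\mathit{test}$, and from $o$ to $\mathit{closed}$. If $pc=\mathit{done}$, it can change $u$ from $\mathit{closed}$ to $\mathit{idle}$, resetting $pc$ to $\mathit{start}$. The goal is $pc=\mathit{won}$.

Given a plan for the original problem, agent 1 selects its operators in order, waiting long enough for each program, and then selects $\mathit{test}$. Agent 2 executes whichever instruction is applicable. This is a solution.

Conversely, if $u=\mathit{closed}$ and $pc\ne\mathit{done}$, the goal is false and no operator is applicable. A solution never reaches such a state. Hence the observations of agent 1 are determined by $u$, and it selects the same operators from every initial state. These form a plan for the original problem. □

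## Replanning-Based Method

We now show that without dead ends a solution always exists. It can be found with a classical planner that runs on the original operators, one state at a time.

### Moves and Runs

We call the elements of $b_0$ *worlds*. A *configuration* specifies the current state of each world and, for each agent $i$, a partition of the worlds. We write $[w]_i$ for the class of $w$. We maintain the invariant that an agent's history determines the class of the true world. Initially each partition has one class.

A configuration is *informative* if some $Pre(e_i)$ has different truth values in two worlds of the same class of agent $i$. Agent $i$ observes this value, so the class can be split. There can be at most $m(k-1)$ splits in total.

A *move* is a pair $t=(e,w)$. Each $i\in I(e)$ executes $e_i$ if its class is $[w]_i$ and $Pre(e_i)$ holds. All other agents wait. The *scope* of the move is

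$$C_t=\bigcap_{i\in I(e)}[w]_i .$$

Worlds outside $C_t$ are unchanged. If the configuration is not informative and $e$ is applicable in one world of $C_t$, then $e$ is applied in all of $C_t$. We say that $t$ reads and writes whatever $e$ does.

A *run* is a sequence of moves with fixed partitions. It is *quiet* if every move is applied throughout its scope and none of its configurations, including the last, is informative.

**Definition 3.** *A run is nested if, whenever a move $t$ writes a proposition that a later move $u$ reads, and $C_t\cap C_u\neq\emptyset$, we have $C_u\subseteq C_t$.*

A violation of this condition may go unnoticed by the agents. It can always be exposed by leaving out some moves.

**Lemma 1.** *If a quiet run is not nested, then some subsequence of it leads to an informative configuration. Such a subsequence can be found in polynomial time.*

*Proof.* Suppose that $t$ writes $p$, a later move $u$ reads $p$, $w\in C_t\cap C_u$, and $w'\in C_u\setminus C_t$. Let $\alpha$ be the prefix before $t$. Let $\beta$ consist of the moves after $t$, up to and including $u$, whose scope contains $w'$. Simulate the runs $\alpha\beta$ and $\alpha t\beta$, and suppose that neither reaches an informative configuration.

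We claim that every move of both runs is applied throughout its scope. This holds for $\alpha$ and $t$, as in the original run. When a move of $\beta$ is reached, world $w'$ has, by induction, undergone the same operators as in the original run. Thus the move is applicable in $w'$, and hence in its whole scope.

In the two runs, world $w$ therefore undergoes the same operators except for that of $t$. So just before $u$, proposition $p$ has opposite values in $w$ in the two runs. But $u$ reads $p$ and is applied in $w$ in both, a contradiction. □

### The Algorithm

The algorithm works offline, in phases. A phase first splits classes until the configuration is not informative, and starts an empty run. It then repeats the following steps.

1. If all worlds satisfy $G$, append the run to the policy and stop.
2. Choose a world $w$ that does not satisfy $G$, and find a classical plan for its current state.
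3. For each operator $e$ of that plan in turn, add the move $(e,w)$ to the run.
   - If the configuration becomes informative, append the run to the policy and end the phase.
   - Otherwise, if the run is no longer nested, replace it by the subsequence of Lemma 1, append that to the policy, and end the phase.

**Theorem 2.** *Every checkable QDec-POMDP without dead ends has a solution. If the classical planner returns plans of length at most $D$, the algorithm finds a solution with horizon at most $2m^2k^2|G|D$, using at most $2m^2k^2|G|$ calls. The remaining computation is polynomial in $k$, $D$ and the size of the domain.*

*Proof.* Worlds change only by applicable operators, so step 2 always succeeds. An agent's part in a move depends only on its history, so the output is a joint policy. It remains to bound the number of calls.

Every phase but the last is followed by a split, so there are at most $mk$ phases. Fix a phase, and call a plan *completed* if all its moves were added without ending the phase. The completed plans form a quiet, nested run.

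Fix a world $w$ and a goal proposition $p$. Consider the successive moves of this run that write $p$ in $w$. Each also reads $p$, so their scopes form a non-increasing chain. For a scope $C$ containing $w$, let $J(C)=\{i: C\subseteq[w]_i\}$. This set is nonempty, and $C=\bigcap_{i\in J(C)}[w]_i$. Hence $J(C)$ grows strictly when $C$ shrinks strictly, and the chain has at most $m-1$ strict decreases.

We claim that every completed plan for $w$, other than the first, causes a strict decrease in one of the $|G|$ chains of $w$. When this plan begins, some goal proposition $p$ has the wrong value in $w$, although it was right after the previous plan for $w$. Let $t$ be the last move that wrote $p$ in $w$. It belongs to a completed plan for another world $v\in C_t$, and it gave $p$ the wrong value in $v$ too. That plan reached the goal in $v$, so one of its later moves $t'$ wrote $p$ in $v$. By the choice of $t$, we have $w\notin C_{t'}$.

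Let $u$ be the first move of the new plan that writes $p$. Since the run is nested, $C_u\subseteq C_t$. If $v\in C_u$, then also $C_u\subseteq C_{t'}$, which is impossible because $w\in C_u$. Thus $C_u\subsetneq C_t$, proving the claim.

Each world therefore has at most $1+(m-1)|G|\le m|G|$ completed plans in the phase. The phase makes at most $km|G|+1$ calls, and contributes at most $D$ steps per call. □

**Corollary 1.** *Consider invertible checkable problems in which every joint action has the effect of some applicable sequence of operators. Such a problem has a solution iff every initial state has a classical plan. When $b_0$ is given by a formula, this can be decided in PSPACE.*

*Proof.* A solution yields a classical plan for each initial state. Conversely, such plans rule out dead ends, because every sequence of operators can be undone. Theorem 2 then applies. Finally, we can enumerate the initial states and test each in polynomial space (Bylander 1994). □

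## Online Planning without an Initial Belief

The method above needs a shared initial belief, and $k$ may be exponential in $|P|$. For invertible problems we remove both limitations.

**Theorem 3.** *For every invertible checkable problem and every $L\ge1$, there is a joint policy, independent of $b_0$, that reaches $G$ from every state having a classical plan of length at most $L$. Its horizon is*

$$2^{O(m)}(LN)^{m+3}\log(L+1).$$

*Each agent can compute its actions online, with $O(mNL)$ calls to a classical planner for plans of length at most $L$, on projections of the domain.*

For a fixed number of agents, the team is thus only polynomially slower than a controller that sees the whole state. In the rest of this section, $s$ denotes the unknown initial state.

### Scripts and Stages

The *owner* of an operator is the first member of its team whose local precondition mentions a written proposition. An operator and its inverse have the same owner.

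A *script* is a sequence of time slots, each labeled by an operator, some of which are *marked*. All agents know the labels. The owner of a slot's label knows whether the slot is marked.

In a slot labeled $e$, the members of $I(e)$ other than the owner execute their parts whenever they can. The owner does so only if, in addition, the slot is marked. Thus $e$ is applied iff the slot is marked and $pre(e)$ holds. The owner learns the outcome, because $e$ was applied iff its local precondition turned from true to false. A marked slot whose operator is not applied is a *failure* of its owner.

The *reverse* of a script has the slots in the opposite order, with inverse labels and the same marks. To *rewind* an execution, the agents unmark their failures and run the reverse. This restores the state in which the execution began.

The protocol has $L$ stages, each beginning and ending in $s$. It uses scripts $\mathrm{Set}_m(\varphi)$, defined below, that try to achieve a conjunction $\varphi$. A stage has two parts.

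1. For each operator $e$, in a fixed order, run its *trial*: execute $\mathrm{Set}_m(pre(e))$, then a marked *test slot* labeled $e$, and then rewind both.
2. Exchange information, as described in Lemma 4.

After the last stage, the agents execute $\mathrm{Set}_m(G)$.

We use the following objects, updated between the two parts of each stage.

- $\Sigma$ is the concatenation of all trials so far, with exactly the applied slots marked. It leads from $s$ to $s$ without failures.
- $B$ consists of the operators that have succeeded in a test slot, and their inverses.
- The *record* of an agent lists, for each operator it owns, the first stage in which its test succeeded, if any.

The Set scripts will mark only operators already in $B$. Hence the operators marked in $\Sigma$ are exactly those of $B$, and:

(∗) *For every $e\in B$, the first marked slot of $\Sigma$ labeled $e$ or $e^{-1}$ is a test slot.*

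### Local Plans

Draw a *dependency edge* $i\to j$ if an operator in $B$ owned by $i$ writes a proposition read by an operator in $B$ owned by $j$. The *ancestors* of $j$ are the agents with a path to $j$, including $j$. A *cluster* is a strongly connected component, and its *rank* is the number of ancestors of any member. A strict ancestor cluster has smaller rank.

Let $V_K$ be the set of propositions written by the operators in $B$ that cluster $K$ owns. These sets are disjoint, since writers are also readers. Propositions in no $V_K$ are *static*. An operator in $B$ owned by $K$ reads only static propositions, $V_K$, and the sets of strict ancestor clusters. Its static preconditions hold in $s$, because it was applied in $\Sigma$.

For each $\varphi\in\{pre(e):e\in E\}\cup\{G\}$, we define $plan(K,\varphi)$ by induction on rank. Call an operator $e\in B$ of $K$ *ready* if $plan(K',pre(e))$ is defined for every strict ancestor cluster $K'$ of $K$. Restrict $s$, $\varphi$, and the ready operators of $K$ to $V_K$. Then $plan(K,\varphi)$ is a plan of length at most $L$ for this classical problem, chosen by a fixed deterministic planner. It is undefined if no such plan exists.

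An agent that knows the records of its ancestors can compute the plans of its own cluster and of all ancestor clusters. Indeed, the records determine the relevant edges and operators. They also determine the initial value of each proposition $p$ that these clusters write: by (∗), it is the value required by the earliest successful test that writes $p$. Lemma 4 will supply the records. In the first stage they are empty.

A cluster may never learn which conditions its descendants need, so it offers all of them in turn. Let $\mathrm{Set}_0(\varphi)$ be empty. The script $\mathrm{Set}_r(\varphi)$ is as follows.

1. For $h=1,\dots,L$ and each $e\in E$, run $\mathrm{Set}_{r-1}(pre(e))$, then a slot labeled $e$, then the reverse of $\mathrm{Set}_{r-1}(pre(e))$. The middle slot is marked iff the owner's cluster $K$ has rank $r$ and $e$ is the $h$-th operator of $plan(K,\varphi)$.
2. Run $\mathrm{Set}_{r-1}(\varphi)$.

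The labels do not depend on $s$, and each owner can compute its marks.

**Lemma 2.** *Start in a state that agrees with $s$ on the static propositions and on $V_K$ for all $K$ of rank at most $r$. Then $\mathrm{Set}_r(\varphi)$ has no failures and changes only these sets $V_K$. It achieves the restriction of $\varphi$ to $V_K$ for each such $K$ for which $plan(K,\varphi)$ is defined.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Before each iteration of step 1, we maintain that the sets of rank below $r$ have their initial values, and that each cluster of rank $r$ has executed a prefix of its plan.

Suppose the middle slot is marked, with $e$ owned by $K$. Since $e$ is ready, $\mathrm{Set}_{r-1}(pre(e))$ establishes its preconditions on the sets of the strict ancestor clusters. Its preconditions on $V_K$ hold because it is next in the plan of $K$, and its static preconditions hold too. So $e$ is applied.

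Operator $e$ writes only $V_K$, which no operator in $B$ of smaller rank reads. Therefore, whether or not the middle slot is marked, the reverse script has no failures and restores the lower ranks. After step 1, all defined plans of rank $r$ have been executed. Step 2 handles the lower ranks without changing the sets of rank $r$. □

**Lemma 3.** *Let $f_1,\dots,f_n$ be a classical plan for $s$, with $n\le L$. Put $\varphi_h=pre(f_{h+1})$ for $h<n$, and $\varphi_n=G$. If $f_1,\dots,f_h\in B$, then $\mathrm{Set}_m(\varphi_h)$ achieves $\varphi_h$ from $s$.*

*Proof.* We show by induction on $g\le h$ that $plan(K,\varphi_g)$ is defined for every $K$. By the induction hypothesis, $f_1,\dots,f_g$ are ready. Among them, only those owned by $K$ write $V_K$. This subsequence therefore solves the restricted problem of $K$ for $\varphi_g$.

Lemma 2 now gives $\varphi_h$ on every $V_K$. The static literals of $\varphi_h$ already hold in $s$, since $f_1,\dots,f_h$ do not change them. □

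### Exchanging Records

It remains to show that information can be sent wherever a dependency exists, although the sender may not know that anyone depends on it.

**Lemma 4.** *There is a protocol, leading from $s$ to $s$, after which every agent knows its ancestors and their records. Its length is independent of $s$ and is*

$$O\big(2^m(m+LN)\cdot mN\log(L+1)\cdot|\Sigma|\big).$$

*Proof.* We define pairs of scripts by removing marks from $\Sigma\Sigma$. For every $J\subseteq I$ there are two kinds of pairs.

- **(A)** For each $i\notin J$: the first script keeps only the marks of $J$, and the second keeps those of $J\cup\{i\}$.
- **(B)** For each test slot $\tau$ in the first copy of $\Sigma$, with owner $i\notin J$: the first script keeps the marks of $J$ and all marks before $\tau$. The second also keeps the mark of $\tau$, if it has one.

There are at most $2^m(m+LN)$ pairs, and their list is known to all. The scripts of a pair differ only in marks of its *sender* $i$, which can therefore choose on its own which script is executed.

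Call a pair a *channel* from $i$ to $j\neq i$ if $j$ has different sets of failures in its two scripts. The agents first execute both scripts of every pair, rewinding after each. Every agent thereby learns its incoming channels and how to decode them. From then on, one execution and rewind transmits one bit.

In each of $m-1$ rounds, every sender transmits all records it holds through all its pairs. A message has one entry in $\{0,\dots,L\}$ per operator, with 0 meaning that no success is known. This gives the stated length.

Fix an agent $j$. Let $J$ be the set of agents with a path of channels to $j$, including $j$. Then $j$ receives the records of $J$, and no channel enters $J$ from outside. We show that no dependency edge enters $J$ either.

Add the outside agents to $J$ one at a time. Each addition corresponds to a pair of kind (A), so it leaves the failures of the members of $J$ unchanged. The full script $\Sigma\Sigma$ has no failures. Hence the script with only the marks of $J$ has none.

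Let $R$ be the set of propositions read by the operators in $B$ that $J$ owns. Suppose that a dependency edge enters $J$. Let $\tau$ be the first marked slot of $\Sigma$ in which an operator owned outside $J$ writes some $p\in R$. By (∗), $\tau$ is a test slot. Consider the pair of kind (B) for $J$ and $\tau$.

In the first script, no outside operator writes $R$. The propositions in $R$ thus evolve as when only the marks of $J$ are kept, and $J$ has no failures. The pair is not a channel into $J$, so $J$ has no failures in the second script either.

The second script agrees with $\Sigma$ through $\tau$, so the operator of $\tau$ is applied and flips $p$. After $\tau$, both scripts apply the same operators, and $p$ has opposite values in the two executions. But the second copy of $\Sigma$ contains a marked operator of $J$ that reads $p$. It cannot succeed in both, a contradiction.

Thus $J$ contains all ancestors of $j$, and $j$ can identify them from the records of $J$. □

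*Proof of Theorem 3.* By Lemma 4, the agents can compute their marks in every stage. Let $f_1,\dots,f_n$ be a classical plan for $s$ with $n\le L$. By Lemma 3 and induction, $f_1,\dots,f_h\in B$ after stage $h$, for each $h\le n$. By Lemma 3 again, the final script achieves $G$.

The length $\lambda_r$ of $\mathrm{Set}_r$ satisfies $\lambda_r=LN(2\lambda_{r-1}+1)+\lambda_{r-1}$, so $2\lambda_r+1=(2LN+1)^r$. A trial has $2\lambda_m+2$ slots, and hence

$$|\Sigma|\le LN\big((2LN+1)^m+1\big).$$

The $L$ exchanges dominate the horizon, and Lemma 4 gives the stated bound. Each agent computes at most $m(N+1)$ local plans per stage, and as many for the final script. □

## Lower Bounds

We first show that the exponent in Theorem 3 must grow with the number of agents, even for policies computed offline for a known $b_0$.

**Theorem 4.** *For all $m,q\ge2$, there is an invertible checkable problem with $m$ agents and $N\le5mq$ operators, in which every initial state has a classical plan of length at most $3m$, but every solution has horizon at least $q^{m-1}\geq(N/5m)^{m-1}$.*

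*Proof.* Agent $j$ has a letter $\ell_j\in\{0,\dots,q\}$ and a level $d_j\in\{0,1,2\}$, both initially 0. For $j\ge2$ there is an unknown, fixed key $\kappa_j\in\{1,\dots,q\}$. The goal is $d_m=2$. Agent $j$ can make the following changes in either direction, where $b\in\{1,\dots,q\}$:

- $\ell_j$ between 0 and $b$, if $d_j=0$;
- $d_j$ between 0 and 1, if $d_{j-1}=0$;
- $d_j$ between 1 and 2, if $d_{j-1}=2$, $\ell_{j-1}=b$ and $\kappa_j=b$.

For agent 1, the conditions in the last two lines are omitted. There are at most $m(4q+2)\le5mq$ operators. A classical plan sets $\ell_j=\kappa_{j+1}$ for $j<m$, raises $d_m,\dots,d_1$ to 1, and then raises $d_1,\dots,d_m$ to 2.

Fix a solution. An *ascent* of $j$ is a time interval that starts with $d_j=0$, ends with $d_j=2$, and has $d_j=1$ in between. Its letter is the final value of $\ell_j$. Let $n_j$ be the number of ascents of $j$.

For $j\ge2$, the first step of an ascent requires $d_{j-1}=0$, and the last requires $d_{j-1}=2$ and $\ell_{j-1}=\kappa_j$. Letters change only at level 0, so the interval contains an ascent of $j-1$ with letter $\kappa_j$. Different ascents of $j$ are disjoint.

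The behavior of agents $1,\dots,j-1$ does not depend on $\kappa_j,\dots,\kappa_m$. We may therefore choose the keys in order, taking $\kappa_j$ to be a least frequent nonzero letter among the ascents of $j-1$. Then $n_j\le n_{j-1}/q$. Since $n_m\ge1$, we obtain $n_1\ge q^{m-1}$. □

Next we show that invertibility in Theorem 3 cannot be replaced by the absence of dead ends, and that the horizon in Theorem 2 must depend on $k$.

**Theorem 5.** *For every $n$, there is a two-agent checkable problem with $O(n^2)$ operators and $k=2^n$, in which every reachable state has a classical plan of length $O(n)$, but every solution has horizon at least $k-1$.*

*Proof.* The only unknown is a fixed key $y\in\{0,1\}^n$. Agent 1 controls a guess $z\in\{0,1\}^n$ and an $(n+1)$-bit counter $c$, both initially zero. Each of its operators requires the top bit of $c$ to be false, flips one bit of $z$, and increments $c$. There is one operator for each bit of $z$, value of that bit, and carry position.

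Agent 2 controls a program counter and an $(n+1)$-bit register $r$, which it can modify only at the start of its program. The program makes the following tests, one bit per step:

1. $c=r$, from the most significant bit to the least;
2. $z=y$;
3. $c=r$, from the least significant bit to the most.

The goal is to reach the end of the program. Agent 2 may return to the start at any time. If the top bit of $c$ is set, it may jump to the end. A classical plan returns to the start and corrects $z$. It then jumps if the counter is full, and otherwise copies $c$ to $r$ and runs the program.

Suppose that agent 2 passes all the tests. Write $c^{(j)}$ and $r^{(j)}$ for the numbers formed by the $j$ most significant bits. Each $c^{(j)}$ is nondecreasing in time. By induction on $j$, we have $r^{(j)}\le c^{(j)}$ when the $j$-th most significant bit is tested in part 1. Likewise, $r^{(j)}\ge c^{(j)}$ when it is tested in part 3, where bit $j-1$ is tested later than bit $j$. So $c\ge r$ at the end of part 1, and $c\le r$ at the start of part 3. Hence $c$ and $z$ were constant during part 2, and $z=y$.

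Agent 1 behaves identically for all keys. In a solution, it must therefore either fill the counter or take $z$ through all $2^n$ values. Both require at least $2^n-1$ steps. □

**Example 2.** Theorem 2 fails if any one of the following four assumptions is dropped. Below, $h$ is an unknown, fixed proposition.

*Checking preconditions.* One operator achieves the goal if $h$ holds, and another does so if $\neg h$ holds. An agent that observes nothing cannot use either.

*Conjunctive goals.* An agent can flip $p$ freely, no operator reads $h$, and the goal is $p\leftrightarrow h$.

*Reading what is written.* The goal is $p\wedge q$, with both initially false. Without any precondition, agent 1 can establish $p\wedge\neg q$ or $\neg p\wedge q$. Agent 2 can make $q$ true if $h$ holds, and $p$ true otherwise. There are no dead ends. But agent 1 behaves identically in both worlds, and it alone determines $p$ in one and $q$ in the other. At any time, one of these is false.

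*Determinism.* Agent 1 rolls a nondeterministic bit $a$, extends it to a pair $(a,b)$ of its choice, and may then start over. Between the roll and the choice, agent 2 may draw a pair $(a,b')$ with nondeterministic $b'$. It holds one pair at a time and may discard it. It can achieve the goal when the two pairs agree. A fully informed controller can always force the goal. Against a joint policy, however, nature rolls a bit different from the first bit of any pair that agent 2 holds. It draws $b'$ different from the next choice of agent 1, which observes nothing of agent 2. The pairs never agree.

## Conclusion

We studied deterministic QDec-POMDPs with conjunctive goals, in which agents can wait and check their own preconditions, and operators read what they write. In this class, the absence of classical dead ends guarantees a decentralized solution, and a classical planner on the original domain suffices to construct it. With invertible operators and a bound on the classical plan length, agents can plan online without an initial belief. The resulting horizon is polynomial for every fixed number of agents, and its exponent must grow linearly with that number.

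Two gaps remain. Without dead ends, the worst-case dependence of the horizon on $|b_0|$ lies between linear and quadratic. With invertible operators, the optimal exponent of $N$ lies between $m-1$ and $m+3$. We have not evaluated either method experimentally, and the online protocol in particular was designed for its worst-case guarantee. A natural next step is to use Lemma 1 inside existing solvers, to discover signals automatically when local plans conflict.

## References

Bazinin, S., and Shani, G. 2018. Iterative planning for deterministic QDec-POMDPs. In *GCAI*.

Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27.

Bonet, B., and Geffner, H. 2011. Planning under partial observability by classical replanning: Theory and experiments. In *IJCAI*.

Brafman, R. I., and Shani, G. 2012. Replanning in domains with partial information and sensing actions. *JAIR* 45.

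Brafman, R. I.; Shani, G.; and Zilberstein, S. 2013. Qualitative planning under partial observability in multi-agent domains. In *AAAI*.

Busi, N., and Gorrieri, R. 2009. Structural non-interference in elementary and trace nets. *Mathematical Structures in Computer Science* 19.

Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69.

Chen, H., and Giménez, O. 2010. Causal graphs and structurally restricted planning. *Journal of Computer and System Sciences* 76.

Helmert, M. 2006. The Fast Downward planning system. *JAIR* 26.

Lamport, L. 1977. Concurrent reading and writing. *Communications of the ACM* 20.

Rintanen, J. 2004. Complexity of planning with partial observability. In *ICAPS*.

Shekhar, S.; Brafman, R. I.; and Shani, G. 2019. A factored approach to deterministic contingent multi-agent planning. In *ICAPS*.

Shekhar, S.; Brafman, R. I.; and Shani, G. 2021. Improved knowledge modeling and its use for signaling in multi-agent planning with partial observability. In *AAAI*.

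Williams, B. C., and Nayak, P. P. 1997. A reactive planner for a model-based executive. In *IJCAI*.

You, Y.; Schutz, A.; Li, Z.; Lacerda, B.; Skilton, R.; and Hawes, N. 2026. Scalable solution methods for Dec-POMDPs with deterministic dynamics. In *AAAI*. arXiv:2508.21595.
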